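\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}

\title{The Smallest Bias of Local Fr\'echet Regression via RKHS Embedding on Regular Geodesic Balls, Spheres and Projective Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The LFR$^k$ estimator of Iida, Shiraishi and Ogata maps responses into a reproducing kernel Hilbert space (RKHS), smooths them there, and returns the nearest point of the response space. In the presence of noise its limit can differ from the conditional Fr\'echet mean. We study how far this bias can be reduced by choosing among all continuous positive definite kernels. We first consider geodesic balls that satisfy the standard radius condition for uniqueness of Fr\'echet means, including all balls in Hadamard manifolds. There, smooth finite-rank kernels make the bias arbitrarily small for all distributions at once, although no kernel removes it unless the ball is flat. We then consider closed manifolds with closed geodesics of length $\ell$ that satisfy an index condition, which holds for generic metrics. Over noise with third moment at most $\tau^3$, every kernel, even one tuned to $\tau$, has worst-case bias at least $(1-o(1))(2\pi/\ell)^2\tau^3/6$ as $\tau\to0$. Finally, we show that the classical embeddings attain this bound, constant included, on spheres, on real and complex projective spaces, and on the torus of revolution with radii $2$ and $1$.
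\end{abstract}

\section{Introduction}

Regression with responses in a metric space usually targets the conditional Fr\'echet mean. Local Fr\'echet Regression (LFR) [Petersen and M\"uller (2019)] estimates it by minimizing a weighted sum of squared distances, which is expensive when geodesics must be found numerically. [Iida, Shiraishi and Ogata (2025)] proposed to smooth the images $\Phi(Y_i)$ of the responses under the feature map of a kernel $k$, and then to take the nearest pre-image. Their estimator, called LFR$^k$, was more than twenty times faster than LFR in their experiments on an ellipsoid and a torus.

Their consistency result (their Theorem 2) rests on their equation (4.2), which requires $\E[\Phi(Y)\mid X=x]$ to be the image of the conditional Fr\'echet mean. For the Gaussian kernel this is possible only when there is no noise (see Section \ref{S2}). Without that equation, the estimator has a bias that can persist as the sample size grows. Since the kernel is at the statistician's disposal, the limit of the method is the infimum of this bias over all kernels.

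In this paper, we give two results on this infimum. On a regular geodesic ball it is zero, uniformly over all distributions on the ball (Theorem \ref{th1}). Curvature therefore forces no positive lower bound, and a suitable sequence of kernels makes LFR$^k$ consistent whenever the conditional distribution is Lipschitz in the predictor. On a closed manifold with closed geodesics of length $\ell$ satisfying an index condition, the infimum is at least $(1-o(1))(2\pi/\ell)^2\tau^3/6$ for noise with small third moment $\tau^3$ (Theorem \ref{th2}). This is sharp on spheres, on real and complex projective spaces, and on the torus used by [Iida, Shiraishi and Ogata (2025)] (Theorem \ref{th3}).

For a finite-rank kernel, the nearest pre-image is the extrinsic mean of [Hendriks and Landsman (1998)] and [Bhattacharya and Patrangenaru (2003)], and LFR$^k$ is a form of extrinsic local regression [Lin et al.\ (2017)]. For a fixed smooth isometric embedding, a cubic upper bound on the bias reflects the familiar second-order agreement between nearest-point projection and the exponential map [Absil and Malick (2012)]. We claim no novelty for that order. [Mataigne, Absil and Miolane (2025)] bound the increase in the Fr\'echet objective caused by a given surrogate distance. [Feragen, Lauze and Hauberg (2015)] show that the geodesic Gaussian kernel is positive definite at every scale only on flat spaces. Diffusion means [Eltzner et al.\ (2023)] approximate Fr\'echet means through the logarithm of the heat kernel, and the structured prediction method of [Ciliberto, Rosasco and Rudi (2020)] is consistent because it keeps the original loss when decoding. Neither uses a nearest pre-image. To our knowledge, the infimum of the bias over all kernels has not previously been determined in either of our settings.

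The paper is organized as follows. Section \ref{S2} defines the estimator and its bias. Section \ref{S3} treats geodesic balls, and Section \ref{S4} treats closed manifolds. Section \ref{S5} evaluates the bounds on particular manifolds, and Section \ref{S6} concludes. All proofs are in the Appendix. Throughout, a \emph{kernel} is a continuous real positive definite kernel, manifolds are smooth and connected, and an \emph{isometric embedding} is one that preserves the Riemannian metric.

\section{Local Fr\'echet Regression via RKHS Embedding}\label{S2}

Let $(\Omega,d)$ be a compact metric space, and let $\cP(\Omega)$ be its set of Borel probability measures with the weak topology. We write $m(\mu)$ for the minimizer of $\omega\mapsto\int d^2(y,\omega)\,\mu(dy)$ when it is unique. For a random pair $(X,Y)\in\R\times\Omega$, let $\mu_x$ be the conditional distribution of $Y$ given $X=x$. The regression function is $m_\oplus(x)=m(\mu_x)$.

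Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. For a density $K$ and a bandwidth $h$, put $K_h=h^{-1}K(\cdot/h)$ and $\hat\mu_j=n^{-1}\sum_iK_h(X_i-x)(X_i-x)^j$. The local linear weights are
\[
s_{in}=K_h(X_i-x)\,\frac{\hat\mu_2-\hat\mu_1(X_i-x)}{\hat\mu_0\hat\mu_2-\hat\mu_1^2}.
\]
A kernel $k$ has an RKHS $H_k$ and a continuous feature map $\Phi(\omega)=k(\cdot,\omega)$.

\begin{definition}[{\textit{LFR$^k$ estimator} [Iida, Shiraishi and Ogata (2025)]}]
The estimator is any measurable choice of
\[
\hat l^k_\oplus(x)\in\argmin_{\omega\in\Omega}\Big\|n^{-1}\sum_{i=1}^ns_{in}\Phi(Y_i)-\Phi(\omega)\Big\|^2 .
\]
\end{definition}

\begin{definition}[\textit{Pre-image set and bias}]
Put $\bar\Phi(\mu)=\int\Phi\,d\mu$ and
\[
M_k(\mu)=\argmin_{\omega\in\Omega}\|\bar\Phi(\mu)-\Phi(\omega)\|^2
=\argmin_{\omega\in\Omega}\int\|\Phi(y)-\Phi(\omega)\|^2\mu(dy).
\]
For a class $\mathcal Q$ of distributions with unique Fr\'echet means, the bias of $k$ is
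\[
B(k,\mathcal Q)=\sup_{\mu\in\mathcal Q}\ \sup_{\omega\in M_k(\mu)}d(\omega,m(\mu)).
\]
\end{definition}

Equation (4.2) of [Iida, Shiraishi and Ogata (2025)] says that $\bar\Phi(\mu_x)=\Phi(m_\oplus(x))$. Suppose that $\Phi$ is injective and has constant norm, as it does for the Gaussian kernel. Then this equation gives $\int\|\Phi(y)-\Phi(m_\oplus(x))\|^2\mu_x(dy)=0$, so $\mu_x$ is a point mass. We therefore do not assume it, and use the following conditions at a fixed $x$.

\begin{description}
\item[(A1)] Near $x$, the predictor has a continuous positive density.
\item[(A2)] $K$ is a bounded symmetric density with bounded support, $h\to0$, and $nh\to\infty$.
\item[(A3)] The map $t\mapsto\mu_t$ is weakly continuous at $x$.
\end{description}

\begin{proposition}\label{pr1}
Under (A1)--(A3), every fixed kernel satisfies $d(\hat l^k_\oplus(x),M_k(\mu_x))=o_P(1)$.
\end{proposition}

This standard fact identifies $B(k,\mathcal Q)$ as the relevant measure of large-sample error.

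\section{The Bias on a Regular Geodesic Ball}\label{S3}

We call $\Omega$ a regular geodesic ball if the following conditions hold.

\begin{description}
\item[(R1)] $\mathcal M$ is a complete Riemannian manifold whose sectional curvatures are at most $\Delta$, for some $\Delta>0$.
\item[(R2)] $\Omega\subset\mathcal M$ is a closed ball with center $o$ and radius $0<\rho<\frac12\min\{\operatorname{inj}\mathcal M,\ \pi/\sqrt\Delta\}$.
\end{description}

These are the conditions of Theorem 2.1 of [Afsari (2011)]. By that theorem, every $\mu\in\cP(\Omega)$ has a unique Fr\'echet mean in $\mathcal M$. It lies in $\Omega$, and it is the only $\omega\in\Omega$ with $\int\log_\omega y\,\mu(dy)=0$. By compactness, $m$ is continuous on $\cP(\Omega)$. The conditions allow every spherical cap smaller than a hemisphere. They also allow every ball in a Hadamard manifold, such as hyperbolic space or the positive definite matrices with the affine-invariant metric.

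As one would expect, an exact kernel can exist only in the flat case.

\begin{proposition}\label{pr2}
Under (R1) and (R2), if $B(k,\cP(\Omega))=0$ for some kernel $k$, then $\Omega$ is flat.
\end{proposition}

Nevertheless, this obstruction gives no quantitative bound.

\begin{theorem}\label{th1}
Assume (R1) and (R2). For every $\varepsilon>0$ there are an integer $D$ and a smooth isometric embedding $\Phi:\Omega\to\R^D$ such that the kernel $k(y,\omega)=\langle\Phi(y),\Phi(\omega)\rangle$ satisfies
\[
B(k,\cP(\Omega))<\varepsilon .
\]
\end{theorem}

Thus a single embedding has its extrinsic means within $\varepsilon$ of the intrinsic mean for every distribution on the ball, concentrated or not. The proof first enlarges the response space so that a point records successive approximations to a location. A kernel with widely separated weights then makes one nearest-point projection carry out all the corrections in order. Finally, the enlarged space is folded into $\Omega$ at a scale below $\varepsilon$. This is an existence result. The construction uses the geodesic distance, and we give no useful bound on $D$.

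\begin{corollary}\label{cr1}
Assume (R1), (R2) and (A2). There are smooth finite-rank kernels $k_n$, depending only on $\Omega$ and the bandwidth sequence, such that
\[
d(\hat l^{k_n}_\oplus(x),m_\oplus(x))=o_P(1)
\]
for every model and every $x$ at which (A1) holds and $W_1(\mu_t,\mu_x)=O(|t-x|)$. Here $W_1$ is the Wasserstein distance.
\end{corollary}

\section{The Bias on a Closed Manifold}\label{S4}

Now let $\Omega$ be a compact Riemannian manifold without boundary. We ask how small the bias can be when the noise is small.

\begin{definition}[\textit{Noise classes}]
Let $\cP_\tau$ be the class of distributions with a unique Fr\'echet mean and $\int d^3(y,m(\mu))\,\mu(dy)\le\tau^3$. Let $\cP_{\tau,L}$ be the subclass of those supported within distance $L\tau$ of $m(\mu)$.
\end{definition}

\begin{proposition}\label{pr3}
Let $\Omega\subset\R^D$ be smoothly and isometrically embedded, and suppose that its geodesics have curvature at most $\kappa$ as curves in $\R^D$. Then the linear kernel $k(y,\omega)=\langle y,\omega\rangle$ satisfies $B(k,\cP_\tau)\le(1+O(\tau))\,\kappa^2\tau^3/6$.
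\end{proposition}

By Fenchel's theorem on the total curvature of closed curves, a closed geodesic of length $\ell$ forces $\kappa\ge2\pi/\ell$. This does not bound the bias of a kernel tuned to $\tau$. Indeed, Theorem \ref{th1} shows that a curved isometric embedding can have arbitrarily small bias at a given noise level. A lower bound for all kernels needs a global argument, and ours uses either of the following conditions.

\begin{description}
\item[(G1)] Some closed geodesic of length $\ell$ is an isolated fixed point of its Poincar\'e return map and has nonzero fixed point index.
\item[(G2)] All geodesics are closed with least period $\ell$, and the manifold of oriented geodesics has nonzero Euler characteristic.
\end{description}

Both conditions ensure that some closed geodesic survives small perturbations of the geodesic equation. (G1) holds for any nondegenerate closed geodesic, that is, one whose linearized return map does not have $1$ as an eigenvalue. Every closed manifold has a closed geodesic [Klingenberg (1978)]. All closed geodesics are nondegenerate if the curvature is negative, and also for a generic metric [Anosov (1982)].

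\begin{theorem}\label{th2}
Assume (G1) or (G2). For every $\varepsilon>0$ there are $L<\infty$ and $\tau_0>0$ such that, for every $\tau\in(0,\tau_0)$ and every kernel $k$,
\[
B(k,\cP_\tau)\ \ge\ B(k,\cP_{\tau,L})\ >\ \frac{1-\varepsilon}{6}\Big(\frac{2\pi}{\ell}\Big)^2\tau^3 .
\]
\end{theorem}

The threshold $\tau_0$ does not depend on $k$. The kernel may therefore depend on $\tau$, and it need not be differentiable, invariant, or of finite rank. Assuming that the bias is smaller, the proof finds a loop of points, each of which is the pre-image of a skewed average of its neighbors. A Fourier inequality in the RKHS then excludes such a loop.

\begin{corollary}\label{cr2}
Assume (G1) or (G2), together with (A1) and (A2). For every $\varepsilon>0$ there is $\tau_0>0$ with the following property. For every $\tau\in(0,\tau_0)$ and every kernel $k$ with injective feature map, there is $\mu\in\cP_\tau$ such that, if $Y\sim\mu$ is independent of $X$, then
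\[
P\Big(d(\hat l^k_\oplus(x),m_\oplus(x))>\frac{1-\varepsilon}{6}\Big(\frac{2\pi}{\ell}\Big)^2\tau^3\Big)\to1\qquad(n\to\infty).
\]
\end{corollary}

\section{Application to Data on Manifolds}\label{S5}

We consider the unit sphere $S^q$ ($q\ge1$) and the projective spaces $\R P^q$ and $\mathbb CP^q$ with their standard metrics of diameter $\pi/2$. These are the sample spaces of directions, axes and planar shapes. We also consider the two surfaces used by [Iida, Shiraishi and Ogata (2025)],
\[
T=\big\{(\sqrt{y_1^2+y_2^2}-2)^2+y_3^2=1\big\},\qquad
E=\big\{y_1^2/4+y_2^2/4+y_3^2=1\big\}.
\]

\begin{theorem}\label{th3}
As $\tau\to0$, every limit point of $\tau^{-3}\inf_kB(k,\cP_\tau)$ lies between the two bounds in Table \ref{t1}. Each upper bound holds for the linear kernel of the embedding listed.
\end{theorem}

\begin{table}[ht]
\centering
\caption{The optimal bias constant over all kernels.}\label{t1}
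\begin{tabular}{lccccl}
\hline
$\Omega$ & $\ell$ & $\kappa$ & Lower bound & Upper bound & Embedding\\
\hline\hline
$S^q$ & $2\pi$ & $1$ & $1/6$ & $1/6$ & inclusion\\
$\R P^q$, $\mathbb CP^q$ & $\pi$ & $2$ & $2/3$ & $2/3$ & Veronese--Whitney\\
$T$ & $2\pi$ & $1$ & $1/6$ & $1/6$ & inclusion\\
$E$ & $4\pi$ & $2$ & $1/24$ & $2/3$ & inclusion\\
\hline
\end{tabular}
\end{table}

In the first three rows, the classical extrinsic mean asymptotically minimizes the worst-case bias among all kernel pre-images. The Gaussian kernel $k(y,\omega)=\exp(-|y-\omega|^2/\sigma^2)$ does not do so on $T$, where it satisfies
\begin{equation}\label{gauss}
\liminf_{\tau\to0}\tau^{-3}B(k,\cP_\tau)\ge\frac16\Big(1+\frac6{\sigma^2}\Big).
\end{equation}
For the value $\sigma=1.5$ used in their experiments, this is $11/3$ times the optimum. The comparison concerns worst cases, and the distributions that produce it are skewed.

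\section{Conclusion}\label{S6}

We have studied how much of the bias of LFR$^k$ can be removed by the choice of kernel. On a regular geodesic ball it can be made arbitrarily small, whatever the noise. On a closed manifold satisfying (G1) or (G2), its optimal order for small noise is the third moment, and on several standard spaces the length of a closed geodesic gives the exact constant.

Our lower bound does not cover flat tori of dimension at least two, which satisfy neither condition. It also does not cover kernels that vary with the sample. The exact constant on the ellipsoid and the smallest rank needed in Theorem \ref{th1} remain open here.

\section*{References}
{\small
\begin{description}\itemsep0pt
\item[] Absil, P.-A. and Malick, J. (2012). Projection-like retractions on matrix manifolds. \textit{SIAM J. Optim.} \textbf{22}.
\item[] Afsari, B. (2011). Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. \textit{Proc. Amer. Math. Soc.} \textbf{139}.
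\item[] Anosov, D. V. (1982). On generic properties of closed geodesics. \textit{Izv. Akad. Nauk SSSR Ser. Mat.} \textbf{46}.
\item[] Bhattacharya, R. and Patrangenaru, V. (2003). Large sample theory of intrinsic and extrinsic sample means on manifolds I. \textit{Ann. Statist.} \textbf{31}.
\item[] Ciliberto, C., Rosasco, L. and Rudi, A. (2020). A general framework for consistent structured prediction with implicit loss embeddings. \textit{J. Mach. Learn. Res.} \textbf{21}.
\item[] Eltzner, B., Hansen, P., Huckemann, S. F. and Sommer, S. (2023). Diffusion means in geometric spaces. \textit{Bernoulli} \textbf{29}.
\item[] Emmer, S., Kratz, M. and Tasche, D. (2015). What is the best risk measure in practice? A comparison of standard measures. \textit{J. Risk} \textbf{18}.
\item[] Fan, K., Taussky, O. and Todd, J. (1955). Discrete analogs of inequalities of Wirtinger. \textit{Monatsh. Math.} \textbf{59}.
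\item[] Feragen, A., Lauze, F. and Hauberg, S. (2015). Geodesic exponential kernels: when curvature and linearity conflict. \textit{Proc. CVPR}.
\item[] Fuller, F. B. (1967). An index of fixed point type for periodic orbits. \textit{Amer. J. Math.} \textbf{89}.
\item[] Granas, A. and Dugundji, J. (2003). \textit{Fixed Point Theory}. Springer.
\item[] Hendriks, H. and Landsman, Z. (1998). Mean location and sample mean location on manifolds: asymptotics, tests, confidence regions. \textit{J. Multivariate Anal.} \textbf{67}.
\item[] Iida, Y., Shiraishi, H. and Ogata, H. (2025). Local Fr\'echet regression via RKHS embedding and its applications to data analysis on manifolds. arXiv:2507.03288.
\item[] J\"ager, W. and Kaul, H. (1979). Uniqueness and stability of harmonic maps and their Jacobi fields. \textit{Manuscripta Math.} \textbf{28}.
\item[] Kendall, W. S. (1990). Probability, convexity, and harmonic maps with small image I. \textit{Proc. London Math. Soc.} \textbf{61}.
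\item[] Klingenberg, W. (1978). \textit{Lectures on Closed Geodesics}. Springer.
\item[] Lin, L., St.~Thomas, B., Zhu, H. and Dunson, D. B. (2017). Extrinsic local regression on manifold-valued data. \textit{J. Amer. Statist. Assoc.} \textbf{112}.
\item[] Mataigne, S., Absil, P.-A. and Miolane, N. (2025). On the approximation of the Riemannian barycenter. arXiv:2504.15671.
\item[] Nash, J. (1956). The imbedding problem for Riemannian manifolds. \textit{Ann. of Math.} \textbf{63}.
\item[] Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random objects with Euclidean predictors. \textit{Ann. Statist.} \textbf{47}.
\item[] Picard, J. (1991). Martingales on Riemannian manifolds with prescribed limit. \textit{J. Funct. Anal.} \textbf{99}.
\item[] Savage, L. J. (1971). Elicitation of personal probabilities and expectations. \textit{J. Amer. Statist. Assoc.} \textbf{66}.
\end{description}}

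\appendix
\section{PROOFS}

Notation introduced in a subsection is local to it, and $q$ is the dimension of the manifold. For a continuous map $\Psi$ from a compact metric space $S$ into a Hilbert space, put
\[
L_\Psi(\mu,p')=\int\|\Psi(p)-\Psi(p')\|^2\mu(dp).
\]
An $\eta$-minimizer of a function is a point at which it exceeds its minimum by at most $\eta$.

\subsection{Propositions \ref{pr1}, \ref{pr2}}

Under (A1) and (A2), the weights satisfy $n^{-1}\sum_is_{in}=1$ with probability tending to one. Moreover $n^{-1}\sum_i|s_{in}|=O_P(1)$, $n^{-2}\sum_is_{in}^2=O_P((nh)^{-1})$, and $s_{in}=0$ unless $|X_i-x|\le Ch$. Conditioning on the predictors gives
\begin{equation}\label{emb}
\Big\|n^{-1}\sum_is_{in}\Phi(Y_i)-\bar\Phi(\mu_x)\Big\|
=O_P\Big(\sup_{|t-x|\le Ch}\|\bar\Phi(\mu_t)-\bar\Phi(\mu_x)\|+\frac{\|\Phi\|_\infty}{\sqrt{nh}}\Big),
\end{equation}
with constants independent of $\Phi$. The estimator is an $\eta_n$-minimizer of $L_\Phi(\mu_x,\cdot)$, where $\eta_n$ is $4\|\Phi\|_\infty$ times the left side of \eqref{emb}. By (A3), $\eta_n=o_P(1)$. Compactness now gives Proposition \ref{pr1}.

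For Proposition \ref{pr2}, point masses show that $\Phi$ is injective. Write $F(y,z)=\|\Phi(y)-\Phi(z)\|^2$, and let $y_t$, $t\in[0,1]$, be a minimizing geodesic in $\Omega$. We use the envelope argument familiar from proper scoring rules [Savage (1971)]. The minimum
\[
\psi(t)=\min_z\{(1-t)F(y_0,z)+tF(y_1,z)\}
\]
is attained only at $z=y_t$. Hence $\psi'(t)=F(y_1,y_t)-F(y_0,y_t)$ and $(\psi(t)/t)'=-F(y_0,y_t)/t^2$. Since $\psi(0)=\psi(1)=0$,
\[
F(y_0,y_1)=\psi'(0)=\int_0^1F(y_0,y_t)\,t^{-2}\,dt .
\]
Applied to initial subarcs, this shows that $g(s)=F(y_0,y_s)/s$ satisfies $g(s)=\int_0^sg(t)t^{-1}dt$. So $g'=g/s$, and $g$ is linear. It follows that $F(y_s,y_t)/(t-s)^2$, for $s<t$, does not depend on $t$, and by symmetry it does not depend on $s$. Thus $t\mapsto\Phi(y_t)$ is affine.

Fix an interior point $y$, and put $\Lambda(v)=\Phi(\exp_yv)-\Phi(y)$ for small $v$. This map is continuous, injective and homogeneous. The midpoint of $\exp_y(tv)$ and $\exp_y(tw)$ is $\exp_y(t(v+w)/2+o(t))$. Letting $t\to0$ gives $\Lambda((v+w)/2)=(\Lambda(v)+\Lambda(w))/2$, so $\Lambda$ is linear. In normal coordinates at $y$, all nearby geodesics are therefore affinely parametrized lines. The Christoffel symbols vanish near $y$, and so does the curvature. \qed

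\subsection{Theorem \ref{th1} and Corollary \ref{cr1}}

\paragraph{Step 1. Realizable means.}
Let $S$ be a compact metric space. Call a continuous map $P:\cP(S)\to S$ \emph{realizable} if, for every $\varepsilon>0$, there is a continuous $\Psi$ such that, for all $\mu$, every minimizer of $L_\Psi(\mu,\cdot)$ is at distance less than $\varepsilon$ from $P(\mu)$. Such a map satisfies $P(\delta_p)=p$.

By compactness of $\cP(S)\times S$, each such $\Psi$ has a \emph{margin} $\eta>0$: the same conclusion holds for all $\eta$-minimizers. In particular, it holds for the minimizers associated with any continuous map that is uniformly close enough to $\Psi$. We shall show that $m$ is realizable on $\Omega$.

The first lemma allows coordinates to be determined one after another. It is related in spirit to conditional elicitability [Emmer, Kratz and Tasche (2015)]. The additional requirement here is that the loss be a squared Hilbert distance.

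\begin{lemma}\label{le1}
Let $\mathrm{pr}:S\to S_0$ be a continuous open surjection of compact metric spaces, and let $P_0$ be realizable on $S_0$. Let $\Theta$ be a continuous map of $S$ into a Hilbert space. Let $g:S_0\times S\to\R$ be continuous with $g(\mathrm{pr}\,p,p)=0$ for all $p$. Suppose that, for every $\mu$, the function
\[
I_\mu(p')=L_\Theta(\mu,p')+\int g(\mathrm{pr}\,p,p')\,\mu(dp)
\]
has a unique minimizer $P(\mu)$ on the fiber over $P_0(\mathrm{pr}_*\mu)$. Then $P$ is realizable.
\end{lemma}

\begin{proof}
We first note a compactness fact. Suppose that $\mu_i\to\mu$, that $\mathrm{pr}\,p_i\to P_0(\mathrm{pr}_*\mu)$, and that $p_i$ is an $o(1)$-minimizer of $I_{\mu_i}$ on its own fiber. By openness, every point of the limiting fiber is a limit of points in the fibers of the $p_i$. So every limit point of $(p_i)$ minimizes $I_\mu$ on the limiting fiber, and $p_i\to P(\mu)$. In particular, $P$ is continuous.

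Given $\epsilon>0$, let $\Psi_0$ realize $P_0$ within $\epsilon$. By the Stone--Weierstrass theorem there are continuous maps $\phi,\psi$ into a Euclidean space with $|g(b,p')-\langle\phi(b),\psi(p')\rangle|\le\epsilon$. Writing $b=\mathrm{pr}\,p$ and $b'=\mathrm{pr}\,p'$, define
\[
\Psi(p)=\big(\Psi_0(b),\ t\,\Theta(p),\ t^{1/2}\phi(b)-\tfrac12t^{3/2}\psi(p)\big).
\]
Then $L_\Psi(\mu,p')=L_{\Psi_0}(\mathrm{pr}_*\mu,b')+O(t)$ uniformly. By the margin, for small $t$ every minimizer $p'$ has $b'$ within $\epsilon$ of $P_0(\mathrm{pr}_*\mu)$.

The cross term in the third component of $\|\Psi(p)-\Psi(p')\|^2$ is
\[
t^2\big\{\langle\phi(b),\psi(p')\rangle-\langle\phi(b'),\psi(p')\rangle-\langle\phi(b)-\phi(b'),\psi(p)\rangle\big\}.
\]
The second inner product is at most $\epsilon$ in absolute value, because $g(b',p')=0$. The third is constant as $p'$ moves in a fiber. So on each fiber $t^{-2}L_\Psi(\mu,\cdot)$ equals $I_\mu$ plus a constant, up to an error $2\epsilon+O(t)$. Let $\epsilon\to0$, choosing $t$ small each time. The compactness fact shows that the minimizers approach $P(\mu)$ uniformly in $\mu$.
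\end{proof}

The second lemma folds an auxiliary space into the response space.

\begin{lemma}\label{le2}
Let $\Omega$ be a regular geodesic ball. Suppose that for every $\epsilon>0$ there are a compact metric space $S$, a realizable $P$ on $S$, and a continuous $\chi:S\to\Omega$ with a continuous right inverse, such that $d(\chi(P(\mu)),m(\chi_*\mu))\le\epsilon$ for all $\mu$. Then $m$ is realizable on $\Omega$.
\end{lemma}

\begin{proof}
Choose $\Psi$ and $\eta>0$ such that every $\eta$-minimizer $p$ of $L_\Psi(\mu,\cdot)$ has $d(\chi(p),\chi(P(\mu)))\le\epsilon$. By equicontinuity there is a finite set $\{p_i\}\subset S$ that contains an $\eta$-minimizer for every $\mu$.

Choose distinct points $y_i\in\Omega$ within $\epsilon$ of $\chi(p_i)$. Choose continuous $\theta_i:\Omega\to[0,1]$ with $\theta_i(y_i)=1$, whose supports are disjoint and lie within $\epsilon$ of $y_i$. With $e$ the right inverse of $\chi$, put
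\[
\sigma(y)=P\Big(\big(1-\textstyle\sum_i\theta_i(y)\big)\delta_{e(y)}+\sum_i\theta_i(y)\delta_{p_i}\Big).
\]
This map is continuous, and $\sigma(y_i)=p_i$. The image under $\chi$ of the displayed mixture is supported within $2\epsilon$ of $y$, so its Fr\'echet mean is within $4\epsilon$ of $y$. Hence $d(\chi\sigma(y),y)\le5\epsilon$.

Let $\omega$ minimize $L_{\Psi\circ\sigma}(\nu,\cdot)$. Then $\sigma(\omega)$ is at least as good as every $p_i$ for $L_\Psi(\sigma_*\nu,\cdot)$, so it is an $\eta$-minimizer. Therefore $d(\omega,m((\chi\sigma)_*\nu))\le7\epsilon$. Since $W_1((\chi\sigma)_*\nu,\nu)\le5\epsilon$ and $m$ is uniformly continuous, the lemma follows.
\end{proof}

\paragraph{Step 2. Comparison estimates.}
Rescale so that $\Delta=1$. Let $\Omega_s$ be the closed ball of radius $s$ about $o$, and fix $\rho_+>\rho$ that still satisfies (R2). An orthonormal frame on $\Omega_{\rho_+}$ identifies all tangent spaces with $\R^q$.

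For $a,a'\in\Omega$ write $r=d(a,a')$. Let $J=J(a,a')$ be the differential of $\log_{a'}$ at $a$, and let $A=A(a,a')$ be the Hessian of $\frac12d^2(a,\cdot)$ at $a'$. Both equal $I$ when $a=a'$, and $J$ differs from parallel transport by $O(r^2)$. The Rauch and Hessian comparison theorems give $\|J\|\le r/\sin r$ and $A\ge(r\cot r)I$.

Put $c_0=\cos\rho_+>0$ and $\varphi=\cos d(o,\cdot)-c_0$, so that $0<\min_\Omega\varphi\le\varphi\le1$ on $\Omega$. Weights of this kind come from [J\"ager and Kaul (1979)] and [Kendall (1990)]. If $a$ is a random point of $\Omega$ with Fr\'echet mean $a'$, then
\begin{equation}\label{weight}
\E\Big[\frac r{\sin r}\,\varphi(a)\Big]\le\varphi(a')\,\E[r\cot r]-\frac{c_0}2\E r^2 .
\end{equation}
Indeed, $\varphi_0=\cos d(o,\cdot)$ satisfies $\operatorname{Hess}\varphi_0\le-\varphi_0I$. Sturm comparison along the geodesic from $a'$ to $a$ gives
\[
\frac r{\sin r}\,\varphi_0(a)\le(r\cot r)\,\varphi_0(a')+\langle\nabla\varphi_0(a'),\log_{a'}a\rangle .
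\]
The last term has mean zero, and $r/\sin r-r\cot r=r\tan(r/2)\ge r^2/2$. This proves \eqref{weight}. It also follows that $\bar A:=\E A\ge\E[r\cot r]\,I\ge(\min_\Omega\varphi)I$.

Let $\iota$ be an isometric embedding of $\mathcal M$ in a Euclidean space [Nash (1956)]. For $\lambda>0$ put
\[
w=e^{-\lambda|\iota(a)-\iota(a')|^2},\qquad J_1=(d\iota_{a'})^*d\iota_a,\qquad J_0=wJ_1 .
\]
The second fundamental form is normal, so $J_1$ also differs from parallel transport by $O(r^2)$. Let $\mathsf S(V_1,\dots,V_N)=(0,V_1,\dots,V_{N-1})$ on $(\R^q)^N$, with $q\times q$ matrices acting on each block. We claim that $\lambda>0$ and $\vartheta>1$ can be chosen so that, for all $N$,
\begin{equation}\label{norm}
\mathsf K:=J_0+\vartheta(J-J_0)\mathsf S\qquad\text{satisfies}\qquad
\|\mathsf K\|\le\kappa(r):=\frac r{\sin r}+\frac{c_0}4r^2 .
\end{equation}
For $\vartheta=1$ we have $\mathsf K=J(wI+(1-w)\mathsf S)+w(J_1-J)(I-\mathsf S)$. Let $\|V\|=1$ and $z=\|V-\mathsf SV\|$. Then $\|wV+(1-w)\mathsf SV\|^2\le1-w(1-w)z^2$. For $r>0$ it follows that
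\[
\|\mathsf KV\|\le\frac r{\sin r}-\frac{w(1-w)}2z^2+Cwr^2z
\le\frac r{\sin r}+\frac{C^2wr^4}{2(1-w)}\le\frac r{\sin r}+\frac{C'r^2}\lambda .
\]
Here $C$ and $C'$ do not depend on $\lambda$. The last step uses $w/(1-w)\le(\lambda|\iota(a)-\iota(a')|^2)^{-1}$ and the fact that $\iota$ is bi-Lipschitz on $\Omega$. Passing to $\vartheta>1$ adds at most $(\vartheta-1)\|J-J_0\|\le(\vartheta-1)(\lambda+C)r^2$. Taking $\lambda$ large and then $\vartheta$ close to $1$ proves \eqref{norm}.

We fix these values. Below, $c,C>0$ may depend on $\Omega,\rho_+,\iota,\lambda,\vartheta$ and the frame, but not on $N$, $R$, $s$ or the distribution.

\paragraph{Step 3. The mean equation for a nearby point.}
For small $u,u'\in\R^q$ let $y=\exp_au$ and $y'=\exp_{a'}u'$. For $t\in[0,1]$, let $a_t$ be the geodesic from $a'$ to $a$, and let $y_t$ be the geodesic from $y'$ to $y$. Define
\[
G(a,u,a',u')=\nabla_t\log_{a_t}y_t\,\big|_{t=0}.
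\]
By the chain rule,
\begin{equation}\label{chain}
G=-A(y',a')\log_{a'}a+J(y',a')\log_{y'}y ,
\end{equation}
where $A$ and $J$ are defined on $\Omega_{\rho_+}$ as above. To first order in $(u,u')$, the field $\log_{a_t}y_t$ is the Jacobi field with end values $u'$ and $u$. Hence
\[
G=Ju-Au'+Q(a,u,a',u'),
\]
where $Q$ and its first derivatives in $(u,u')$ vanish at $u=u'=0$.

Regard $Q$ as a function of $a,a',u'$ and $v=u-u'$. Then
\begin{equation}\label{Q}
|\partial_vQ|\le C(|v|+|u'|r),\qquad|\partial_{u'}Q|\le C(|v|r+|v|^2+|u'|r^2).
\end{equation}
To see this, note that $(a_t,\log_{a_t}y_t)$ is a geodesic of the product metric, written in the smooth coordinates $(a,u)$. The second component of its initial velocity is therefore $v+F$, where $F$ is smooth and vanishes to second order on $\{a=a',\ v=0\}$. The covariant derivative adds a term that is linear in $u'$. So $Q$ is $F$ minus its linear part in $(u',v)$, and Taylor's formula gives \eqref{Q}.

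\paragraph{Step 4. Successive corrections.}
Suppose that $m$ is realizable on $\Omega_s$ for some $0\le s<\rho$. This is trivially true for $s=0$. We enlarge the radius in small steps, as in continuity methods for manifold-valued martingales [Picard (1991)]. For $R>0$ put
\[
S_N=\{(a,V):\ a\in\Omega_s,\ V\in(\R^q)^N,\ \|V\|\le R\varphi(a)\},\qquad S_0=\Omega_s .
\]
Attach to a point of $S_N$ the vectors $u_0=0$ and $u_i=\sum_{l\le i}\vartheta^{-l}V_l$. Then $|u_i|\le\Gamma_i\|(V_1,\dots,V_i)\|$, where $\Gamma_i^2=\sum_{l\le i}\vartheta^{-2l}\le C$.

Let $(a,V)$ have distribution $\mu\in\cP(S_N)$. Define $P_N(\mu)=(a',V')$ by taking $a'$ to be the Fr\'echet mean of $a$ and solving in turn
\begin{equation}\label{rec}
\bar Au_i'=\E\big[J_0u_i+(J-J_0)u_{i-1}+Q_{i-1}\big],\qquad Q_i=Q(a,u_i,a',u_i'),
\end{equation}
for $i=1,\dots,N$. We claim that there is $R_0>0$, independent of $N$ and $s$, such that for $R\le R_0$ the map $P_N$ takes values in $S_N$ and is realizable. We argue by induction on $N$.

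Taking differences in \eqref{rec}, with $Q_{-1}=Q_0=0$, gives
\begin{equation}\label{vec}
\bar AV'=\E[\mathsf KV+\mathsf Q],\qquad\mathsf Q_i=\vartheta^i(Q_{i-1}-Q_{i-2}).
\end{equation}
The vector $\mathsf Q$ involves only the first $N-1$ blocks of $V$ and $V'$. By induction, both truncated vectors have norm at most $R$. Let $z\le2R$ be the norm of their difference. By \eqref{Q} and the mean value theorem,
\[
\|\mathsf Q\|\le C(z+Rr)z+C(zr+z^2+Rr^2)R\le C(z^2+R^2r^2).
\]
In particular, \eqref{vec} gives $\|V'\|\le CR$.

Put $\alpha=\varphi(a')/(\kappa(r)\varphi(a))$ and $Z=\|\alpha\mathsf KV-V'\|$. Then $c\le\alpha\le C$ and $\alpha\mathsf K=I+O(r)$. So $z\le Z+CRr$, and $\|\mathsf Q\|\le C(Z^2+R^2r^2)$. By \eqref{weight} and \eqref{norm},
\[
\E[\alpha^{-1}]\le\E[r\cot r]-\frac{c_0}4\E r^2,\qquad\|\alpha\mathsf KV\|\le R\varphi(a').
\]
Suppose that $\|V'\|>R\varphi(a')$. Then
\[
\langle\alpha\mathsf KV,V'\rangle=\tfrac12\big(\|\alpha\mathsf KV\|^2+\|V'\|^2-Z^2\big)<\|V'\|^2-\tfrac12Z^2 .
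\]
Taking the inner product of \eqref{vec} with $V'$ yields
\[
\E[r\cot r]\,\|V'\|^2<\E[\alpha^{-1}]\,\|V'\|^2-c\,\E Z^2+CR\,\E[Z^2+R^2r^2].
\]
Since $\|V'\|\ge cR$, this implies $0<(CR-c)\,\E[Z^2+R^2r^2]$, which is false for small $R$. Thus $P_N(\mu)\in S_N$.

For realizability, apply Lemma \ref{le1} to the map $S_N\to S_{N-1}$ that drops $V_N$. It is open, because its fibers are balls of continuously varying radius. Let $\phi_w$ be a feature map of the Gaussian kernel $w$, and take
\begin{align*}
\Theta(a,V)&=\phi_w(a)\otimes d\iota_a(u_N),\\
g&=\langle(A-I)u_N',u_N'\rangle-2\langle(J-J_0)u_{N-1}+Q_{N-1},\,u_N'\rangle .
\end{align*}
The function $g$ does not involve $V_N$. It vanishes when the primed and unprimed points have the same image in $S_{N-1}$. On the relevant fiber, $I_\mu$ equals
\[
\langle\bar Au_N',u_N'\rangle-2\big\langle\E[J_0u_N+(J-J_0)u_{N-1}+Q_{N-1}],\,u_N'\big\rangle
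\]
plus a constant. Its unique unconstrained minimizer is given by \eqref{rec}, and we have just shown that this point lies in the fiber. The claim follows.

\paragraph{Step 5. Conclusion.}
Write $\varphi(t)=\cos t-c_0$ for the value of $\varphi$ at distance $t$ from $o$. Set
\[
\varsigma=\min\{R_0/\vartheta,\ 1/2,\ (\rho-s)/\varphi(s)\},\qquad s'=s+\varsigma\varphi(s),\qquad R=\varsigma/\Gamma_N\le R_0 .
\]
Let $\chi(a,V)=\exp_au_N$. Since $|u_N|\le\varsigma\varphi(a)$ and $t+\varsigma\varphi(t)$ is increasing, $\chi$ maps $S_N$ into $\Omega_{s'}$. It has a continuous right inverse: given $y$, take the nearest point $a\in\Omega_s$ and $V_i=\vartheta^{-i}\Gamma_N^{-2}\log_ay$.

By \eqref{rec},
\[
\E\,G(a,u_N,a',u_N')=\E\big[(J-J_0)(u_N-u_{N-1})+Q_N-Q_{N-1}\big]=O(\vartheta^{-N}).
\]
Put $y=\chi(a,V)$ and $y'=\chi(P_N(\mu))$. Since $\E\log_{a'}a=0$ and $J(y',a')$ has a bounded inverse, \eqref{chain} gives $\E\log_{y'}y=O(\vartheta^{-N})$. The Fr\'echet mean is the only zero of this vector field in the ball. By compactness, $d(y',m(\chi_*\mu))\to0$ uniformly in $\mu$ as $N\to\infty$. Lemma \ref{le2} now shows that $m$ is realizable on $\Omega_{s'}$. Since $R_0$ does not depend on $s$, finitely many such steps reach $\rho$.

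Let $\Psi$ realize $m$ on $\Omega$ within $\varepsilon/2$. By the margin, we may replace it by a polynomial map, in normal coordinates, into a Euclidean space. Multiplying $\Psi$ by a positive constant does not change the minimizers. So we may assume that the Riemannian metric minus the pullback metric of $\Psi$ is positive definite near $\Omega$. By [Nash (1956)], every Riemannian manifold has a smooth isometric embedding in an arbitrarily small Euclidean ball. Let $\Psi_1$ be such an embedding for the difference metric. Then $\Phi=(\Psi,\Psi_1)$ is an isometric embedding, and it is as close to $(\Psi,0)$ as we wish. This proves Theorem \ref{th1}.

For Corollary \ref{cr1}, take embeddings $\Phi_i$ with bias less than $1/i$ and margins $\eta_i$. Let $C_i$ bound the supremum norm and the Lipschitz constant of $\Phi_i$. Let $i=i(n)\to\infty$ so slowly that $C_i^2(h+(nh)^{-1/2})/\eta_i\to0$. By \eqref{emb}, the estimator is an $\eta_i$-minimizer of $L_{\Phi_i}(\mu_x,\cdot)$ with probability tending to one. On that event it is within $1/i$ of $m_\oplus(x)$. \qed

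\subsection{Proposition \ref{pr3}}

Let $Y\sim\mu\in\cP_\tau$ and $m=m(\mu)$. Write $Y=\exp_mV$ measurably, with $|V|=d(Y,m)$. The first variation inequality at the minimizer $m$ gives $\E V=0$.

By polarization, the second fundamental form has norm at most $\kappa$. Let $\gamma$ be a unit-speed geodesic from $m$, and let $e(t)$ be a parallel unit field along it. Then $|e(t)-e(0)|\le\kappa t$ in $\R^D$. Since $\gamma''(t)$ is normal, $|\langle\gamma''(t),e(0)\rangle|\le\kappa^2t$. Integrating twice shows that the tangential part of $Y-m$ differs from $V$ by at most $\kappa^2|V|^3/6$.

Thus $\E Y=m+a+\nu$, where $a$ is tangent, $\nu$ is normal, $|a|\le\kappa^2\tau^3/6$ and $|\nu|\le\tau$. For small $\tau$, the nearest-point projection sends $m+\nu$ to $m$, and its differential has norm at most $1+O(\tau)$ between $m+\nu$ and $\E Y$. The bound follows. \qed

\subsection{Theorem \ref{th2} and Corollary \ref{cr2}}

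Rescale so that $\ell=2\pi$, and put $\T=\R/2\pi\mathbb Z$. Fix an isometric embedding $\Omega\subset\R^D$, unrelated to $k$. We regard tangent vectors as elements of $\R^D$ and write $\top$ for tangential projection.

\paragraph{Step 1. Persistence of closed geodesics.}
For a loop $\gamma\in C^2(\T,\Omega)$, a number $b$, and $f\in C(\T,\R^D)$, consider
\begin{equation}\label{ode}
\nabla_s\gamma'+b\gamma'=f^\top,\qquad1-\eta\le|\gamma'|\le1+\eta .
\end{equation}
The next lemma is an index argument of the kind used for periodic orbits by [Fuller (1967)]. We use three standard tools from [Granas and Dugundji (2003)]. The first is Dugundji's theorem, which extends a continuous map from a closed subset of a metric space into a convex subset of a normed space. The second is the homotopy invariance of the fixed point index. The third is the Lefschetz theorem, by which a self-map of a compact absolute neighborhood retract (ANR) with nonzero Lefschetz number has a fixed point.

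\begin{lemma}\label{le3}
Assume (G1) or (G2), and let $0<\eta<1/4$. There is $\varrho>0$, depending only on $\Omega$ and $\eta$, with the following property. Let $H$ be a Hilbert space. Let $\mathcal C\subset C(\T,\R^D\times H)$ be nonempty, compact, convex and shift-invariant, with $\|f\|_\infty\le\varrho$ for all $z=(f,Z)\in\mathcal C$. Let $\mathcal T$ be a continuous map, commuting with shifts, from the triples $(\gamma,b,z)$ that satisfy \eqref{ode} with $z\in\mathcal C$ into $\mathcal C$. Then $\mathcal T(\gamma,b,z)=z$ for some such triple.
\end{lemma}

\begin{proof}
Assume (G1). Let $y\in\R^{2q-2}$ be coordinates on a local section of the unit tangent bundle, centered at the closed geodesic. Let $\Pi(y)$ be the return map and $t(y)$ the return time, with $t(0)=2\pi$. Give coordinates $(y,t,\lambda)$ to the tangent vector obtained by flowing $y$ for time $t$ and multiplying by $e^\lambda$.

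For $v=(y,\lambda,b)$, solve the differential equation on $[0,2\pi]$ with initial velocity $(y,0,\lambda)$. Let $\psi(v;f)$ be the coordinates of the final velocity minus those of the initial one. The solution is periodic exactly when $\psi=0$. For $f=0$,
\[
\psi(v;0)=\Big(\Pi(y)-y,\ \ e^\lambda\!\int_0^{2\pi}\!e^{-bs}ds-t(y),\ \ -2\pi b\Big).
\]
The origin is an isolated zero, and it stays isolated when the middle component is deformed linearly to $\lambda$. Its local degree is therefore, up to sign, the index of $\Pi$, which is nonzero.

Choose a small ball $U$ about the origin. Then choose $\varrho$ so that, for $\|f\|_\infty\le\varrho$, the speed bound holds for $v\in\bar U$ and $\psi\ne0$ on $\partial U$. On the closed set $\{\psi=0\}\subset\bar U\times\mathcal C$, the map $\mathcal T$ defines a continuous map into $\mathcal C$. Extend it to $\tilde{\mathcal T}$ on $\bar U\times\mathcal C$, and fix $z_0\in\mathcal C$. The homotopy
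\[
(v,z)\mapsto\big(v-\psi(v;tf),\ t\tilde{\mathcal T}(v,z)+(1-t)z_0\big),\qquad0\le t\le1,
\]
has no fixed points on $\partial U\times\mathcal C$ and has nonzero index at $t=0$. A fixed point at $t=1$ gives the required triple.

Assume (G2). The geodesic flow is a free $\T$-action on the unit tangent bundle $U\Omega$. Its quotient $\mathcal N$ is the manifold of oriented geodesics. For $v\in U\Omega$, the space $\mathcal J_v$ of normal Jacobi fields along the geodesic $\gamma_v$ is the tangent space of $\mathcal N$ at $[v]$. The self-adjoint Jacobi operator on periodic fields has kernel $\mathcal J_v\oplus\R\gamma_v'$.

We solve $\nabla_s\gamma'+b\gamma'=(f+J)^\top$ for $\gamma=\exp_{\gamma_v}\xi$. The unknowns are $b\in\R$, $J\in\mathcal J_v$, and a periodic $C^2$ field $\xi$ that is $L^2$-orthogonal to the kernel. By the Fredholm alternative, the linearization at zero is an isomorphism onto the continuous periodic fields. For small $\varrho$, the implicit function theorem gives a unique small solution. It satisfies the speed bound, and it is continuous and equivariant in $(v,f)$.

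On the closed invariant set $\{J=0\}\subset U\Omega\times\mathcal C$, the map $\mathcal T$ is defined. Extend it to $U\Omega\times\mathcal C$ and average over $\T$ to obtain an equivariant extension $\tilde{\mathcal T}$. Fix an invariant metric on $U\Omega$, and let $v^*$ be the exponential at $v$ of the horizontal lift of $J$. The map $(v,z)\mapsto(v^*,\tilde{\mathcal T}(v,z))$ is equivariantly homotopic to the identity. It descends to $(U\Omega\times\mathcal C)/\T$.

This quotient is a bundle over $\mathcal N$ with compact convex fiber, so it is a compact ANR homotopy equivalent to $\mathcal N$. The Lefschetz number is the Euler characteristic of $\mathcal N$, so there is a fixed point. At that point $[v^*]=[v]$. Since $J$ is small, $J=0$ and $v^*=v$. Freeness of the action then gives $\mathcal T(\gamma,b,z)=z$.
\end{proof}

\paragraph{Step 2. An inequality for loops in Hilbert space.}
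Fix an integer $j\ge2$, and let $\delta=2\pi/N$ for a large integer $N$. Write $\mathcal U_{[a,b]}$ for the uniform density on $[a,b]$. For $w\in[0,1]$ define
\[
p_w=(1-j^{-2})\big\{(1-w)\,\mathcal U_{[-\delta,0]}+w\,\mathcal U_{[(j-1)\delta,\,j\delta]}\big\}+j^{-2}\,\mathcal U_{[-j\delta,\,j\delta]} .
\]
Its mean is $c(w)=(1-j^{-2})(2jw-1)\delta/2$. Put $\theta=(1-j^{-2})(j-1)(2j-1)/24$. The following lemma is a variant of the discrete Wirtinger inequality [Fan, Taussky and Todd (1955)].

\begin{lemma}\label{le4}
Let $F\in L^2(\T,H)$ and $Z(s)=\int p_w(t)F(s+t)\,dt$. Suppose that $Z$ is not constant and that $u\mapsto\int_\T\langle Z(s+u),F(s)\rangle ds$ is maximal at $u=0$. Then, for $N$ large in terms of $j$ alone, $c(w)\ge\theta\delta^3-C_j\delta^5$.
\end{lemma}

\begin{proof}
Write $\Gamma(u)=\int_\T\langle F(s+u),F(s)\rangle ds=\sum_{l\ge0}a_l\cos lu$, where $a_l\ge0$ and $\sum_la_l<\infty$. The function being maximized is $\int p_w(t)\Gamma(t+u)\,dt$. It is differentiable, because $p_w$ is a step function and $\Gamma$ is continuous. Since $\Gamma$ is even, the vanishing of its derivative at $0$ reads
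\begin{align*}
0&=(1-w)\{\Gamma(0)-\Gamma(\delta)\}-w\{\Gamma((j-1)\delta)-\Gamma(j\delta)\}\\
&=\sum_la_l\,(1-\cos l\delta)\,\{1-w-w\mathcal D(l\delta)\},
\qquad\mathcal D(t)=1+2\sum_{i=1}^{j-1}\cos it .
\end{align*}
For large $N$ we have $\mathcal D(l\delta)\le\mathcal D(\delta)$ whenever $N$ does not divide $l$. If $1-w>w\mathcal D(\delta)$, then $a_l=0$ for all such $l$. In that case $F$ is $\delta$-periodic and $Z$ is constant, contrary to assumption. Hence $w\ge1/(1+\mathcal D(\delta))$, and
\[
2jw-1\ge\frac{2j-1-\mathcal D(\delta)}{2j}=\frac{(j-1)(2j-1)}{12}\delta^2+O(\delta^4).\qedhere
\]
\end{proof}

\paragraph{Step 3. A loop of pre-images.}
Fix $\eta\in(0,1/4)$. Given a small $\tau$, take the least $N$ with $(1+\eta)^3(j^2+j)\delta^3/2\le\tau^3$. Put $L=2j$ and $\beta=(1-2\eta)\theta\delta^3$. As $\tau\to0$,
\[
\frac\beta{\tau^3}\to\frac{(1-2\eta)(1-j^{-2})(j-1)(2j-1)}{12(1+\eta)^3(j^2+j)} .
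\]
This limit tends to $1/6$ as $j\to\infty$ and $\eta\to0$. It therefore suffices to derive a contradiction, for small $\tau$, from
\begin{equation}\label{hyp}
B(k,\cP_{\tau,L})<\beta .
\end{equation}
The constants in the $O$-terms below depend only on $\Omega$, $j$ and $\eta$.

Let $\sigma^2$ be the second moment of $p_{1/(2j)}$, which is a fixed multiple of $\delta^2$. Set
\[
\Lambda=2j^4,\qquad\alpha=\frac{\sigma^2}{2\Lambda\delta^2}\in(0,1),\qquad W=\frac{2\theta}{\alpha\Lambda}.
\]
Let $\mathcal C$ consist of the pairs $(f,Z)$ such that $\|f\|_\infty\le W\delta$, the values of $Z$ lie in the closed convex hull of $\Phi(\Omega)$, and both functions are $L_0$-Lipschitz. The constant $L_0$ is chosen below. This set is compact, convex and shift-invariant, and $W\delta\le\varrho$ for small $\tau$.

Let $(\gamma,b,(f,Z))$ satisfy \eqref{ode}. Pairing the equation with $\gamma'$ and integrating gives
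\begin{equation}\label{energy}
b\int_\T|\gamma'|^2=\int_\T\langle f,\gamma'\rangle ,
\end{equation}
so $b=O(\delta)$. Define $w$ by $c(w)=b\sigma^2/2$. Then $w=1/(2j)+O(\delta^2)$. Put
\[
e=-\Lambda\delta^2f^\top,\qquad\zeta(s)=\exp_{\gamma(s)}e(s).
\]
For a parameter $\lambda>0$, define probability measures on $\Omega$ by
\[
\nu_s(dy)\propto\big(\beta-d(y,\zeta(s))\big)_+\exp\big(-\lambda\|Z(s)-\Phi(y)\|^2\big)\,\mathrm{vol}(dy),
\qquad\mu_s=\int p_w(t)\,\nu_{s+t}\,dt .
\]
Each $\mu_s$ is supported within $O(\delta)$ of $\gamma(s)$, so it has a unique Fr\'echet mean. Define
\[
\tilde e(s)=\log_{\gamma(s)}m(\mu_s),\qquad
\mathcal T(\gamma,b,(f,Z))(s)=\Big(-\frac{\tilde e(s)}{\Lambda\delta^2},\ \bar\Phi(\mu_s)\Big).
\]
This map is continuous and commutes with shifts. We check that it takes values in $\mathcal C$.

Since $p_w$ has bounded variation, $s\mapsto\mu_s$ is Lipschitz in total variation, with a constant depending only on $j$ and $\delta$. On a ball of radius $O(\delta)$, the Hessian of $\frac12d^2(y,\cdot)$ is $I+O(\delta^2)$, so $s\mapsto m(\mu_s)$ is also Lipschitz. Thus the values of $\mathcal T$ have a Lipschitz bound that does not depend on $L_0$ or $\lambda$. We take $L_0$ to be that bound. It may depend on $k$ and $\delta$, and it enters no estimate below.

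It remains to bound $\tilde e$. The acceleration $a=\nabla_s\gamma'=-e/(\Lambda\delta^2)-b\gamma'$ is $O(\delta)$. For $|t|\le j\delta$,
\begin{equation}\label{taylor}
\log_{\gamma(s)}\gamma(s+t)=t\gamma'(s)+\int_0^t(t-t')\,a(s+t')\,dt'+O(\delta^4).
\end{equation}
Indeed, in normal coordinates at $\gamma(s)$ the curve has position $t\gamma'(s)+O(\delta^3)$ and velocity $\gamma'(s)+O(\delta^2)$. The Christoffel term vanishes on radial geodesics, so here it is $O(\delta^3)$. The coordinate and ambient expressions for $a$ differ by $O(\delta^2)$. Two integrations give \eqref{taylor}.

For $y$ in the support of $\nu_{s+t}$, the vector $\log_{\gamma(s)}y$ differs from $\log_{\gamma(s)}\gamma(s+t)+e(s+t)$ by at most $\beta+O(\delta^4)$. Define
\[
g(t')=\int(t-t')_+\,p_w(t)\,dt\quad(t'>0),\qquad g(t')=\int(t'-t)_+\,p_w(t)\,dt\quad(t'<0).
\]
Averaging over $\mu_s$ gives
\[
\int\log_{\gamma(s)}y\,\mu_s(dy)=c(w)\gamma'(s)+\int g(t)\,a(s+t)\,dt+\int p_w(t)\,e(s+t)\,dt+\xi(s),
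\]
with $|\xi(s)|\le\beta+O(\delta^4)$. The right side is $O(\delta^3)$, so by the Hessian estimate it equals $\tilde e(s)+O(\delta^5)$.

Now $\int g=\frac12\int t^2p_w=\sigma^2/2+O(\delta^4)$. Hence the term $-b\gamma'$ in $a$ cancels $c(w)\gamma'(s)$ up to $O(\delta^4)$. Absorbing the errors into $\xi$, we obtain
\begin{equation}\label{main}
\tilde e(s)=\int\Big(p_w(t)-\frac{g(t)}{\Lambda\delta^2}\Big)e(s+t)\,dt+\xi(s),\qquad\|\xi\|_\infty\le\beta+O(\delta^4).
\end{equation}
Both $p_w$ and $g$ vanish outside $[-j\delta,j\delta]$. Inside it, $g\le j\delta$ and $p_w\ge1/(2j^3\delta)$. So the weight in \eqref{main} is nonnegative, and its integral is $1-\alpha+O(\delta^2)$. Since $\alpha\Lambda W=2\theta$,
\[
\|\tilde e\|_\infty\le(1-\alpha)\Lambda W\delta^3+\theta\delta^3+O(\delta^4)\le\Lambda W\delta^3 .
\]
Thus $\mathcal T$ takes values in $\mathcal C$. For every $\lambda$, Lemma \ref{le3} gives a triple with
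\[
e=\tilde e,\qquad\zeta(s)=m(\mu_s),\qquad Z(s)=\bar\Phi(\mu_s).
\]

\paragraph{Step 4. The contradiction.}
At this triple, pair \eqref{main} with $\gamma'(s)$ and integrate. Since $e=O(\delta^3)$ and $\gamma'(s+t)-\gamma'(s)=O(\delta)$,
\[
\alpha\int_\T\langle e,\gamma'\rangle=\int_\T\langle\xi,\gamma'\rangle+O(\delta^4).
\]
By \eqref{energy}, the left side equals $-c(w)\int_\T|\gamma'|^2$. Therefore
\begin{equation}\label{upper}
|c(w)|\le\frac\beta{1-\eta}+O(\delta^4)=\frac{1-2\eta}{1-\eta}\,\theta\delta^3+O(\delta^4).
\end{equation}

The support of $\nu_{s+t}$ is within $(1+\eta)|t|+O(\delta^3)$ of $m(\mu_s)$. Also
\[
\int|t|^3p_w(t)\,dt\le\Big(\frac{j^2}2+\frac j4+\frac14\Big)\delta^3+O(\delta^5),
\]
and the coefficient is less than $(j^2+j)/2$. So $\mu_s\in\cP_{\tau,L}$ for small $\tau$.

By \eqref{hyp}, the global minimizers of $\|Z(s)-\Phi(\cdot)\|^2$ lie within $B(k,\cP_{\tau,L})<\beta$ of $\zeta(s)$. The cutoff in the definition of $\nu_s$ is therefore bounded below on a ball of fixed radius about each of them. With $k$ and $\tau$ fixed, let $\lambda\to\infty$. Uniform continuity of $\Phi$ gives, uniformly in $s$,
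\[
\int\|Z(s)-\Phi(y)\|^2\nu_s(dy)\le\operatorname{dist}^2(Z(s),\Phi(\Omega))+o(1).
\]
The integral over $\T$ of the squared distance is unchanged when $Z$ is shifted. So for every $u$,
\[
\int_\T\!\int\|Z(s)-\Phi(y)\|^2\nu_s(dy)\,ds\le\int_\T\!\int\|Z(s+u)-\Phi(y)\|^2\nu_s(dy)\,ds+o(1).
\]
With $F(s)=\bar\Phi(\nu_s)$, this says
\[
\int_\T\langle Z(s+u),F(s)\rangle ds\le\int_\T\langle Z(s),F(s)\rangle ds+o(1),
\qquad Z(s)=\int p_w(t)F(s+t)\,dt .
\]
Pass to a subsequence along which $w$ converges, $Z$ converges uniformly, $F$ converges weakly in $L^2$, and $\mu_0,\mu_\delta$ converge weakly. The last display holds in the limit without the error term, and \eqref{upper} also holds in the limit.

The limits of $\mu_0$ and $\mu_\delta$ belong to $\cP_{\tau,L}$, and their Fr\'echet means are at distance at least $\delta/2>2\beta$. By \eqref{hyp} they have different pre-image sets, so $Z(0)\ne Z(\delta)$. Lemma \ref{le4} now gives $c(w)\ge\theta\delta^3-O(\delta^5)$. This contradicts \eqref{upper} once $\tau$ is below a threshold that does not depend on $k$. Theorem \ref{th2} follows.

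For Corollary \ref{cr2}, apply the theorem with $\varepsilon/2$ and a slightly smaller $\tau$. This gives $\mu$ with third moment less than $\tau^3$, and $\omega\in M_k(\mu)$ whose distance from $m(\mu)$ exceeds the stated bound. For small $t>0$ put $\mu'=(1-t)\mu+t\delta_\omega$. Injectivity gives $M_k(\mu')=\{\omega\}$, and every Fr\'echet mean of $\mu'$ is close to $m(\mu)$. Choose one such mean $m'$, and put $\mu''=(1-t')\mu'+t'\delta_{m'}$. Then $m'$ is the unique Fr\'echet mean of $\mu''$. For small $t'>0$, we have $\mu''\in\cP_\tau$, and $M_k(\mu'')$ is as close to $\omega$ as we wish. Apply Proposition \ref{pr1} to $\mu''$. \qed

\subsection{Theorem \ref{th3} and inequality \eqref{gauss}}

By Proposition \ref{pr3} and Theorem \ref{th2}, it suffices to check $\kappa$, $\ell$, and (G1) or (G2).

On $S^q$, geodesics are unit circles. On the projective spaces, the Veronese--Whitney embedding $[z]\mapsto zz^*/\sqrt2$, for $|z|=1$, is isometric and maps geodesics to circles of radius $1/2$. For $S^q$ and $\R P^q$, the oriented geodesics form the Grassmannian of oriented planes in $\R^{q+1}$. Its Euler characteristic is $2\lfloor(q+1)/2\rfloor$. For $\mathbb CP^q$, an oriented geodesic is the equator of a complex projective line and is determined by its ordered pair of poles. These pairs form the flag manifold $U(q+1)/(U(1)^2\times U(q-1))$, with Euler characteristic $q(q+1)$. So (G2) holds.

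On $T$, the principal curvatures are $1$ and $\cos u/(2+\cos u)\in[-1,1/3]$, where $u$ is the angle on a meridian. Thus $\kappa=1$. The inner equator is a closed geodesic of length $2\pi$ along which the Gaussian curvature is $-1$. It is therefore nondegenerate, and (G1) holds.

On $E$, the largest principal curvature is $2$, and the equator has length $4\pi$. In latitude $u$ and longitude $v$, the metric is $(1+3\sin^2u)\,du^2+4\cos^2u\,dv^2$. Consider a geodesic with Clairaut constant $c\in(0,2)$. During one full oscillation in latitude, its longitude advances by
\[
\Theta=4\int_0^{\arccos(c/2)}\frac{c\sqrt{1+3\sin^2u}}{2\cos u\,\sqrt{4\cos^2u-c^2}}\,du .
\]
Replacing $\sqrt{1+3\sin^2u}$ by $2$ gives the value $2\pi$ of the round sphere. Hence $\pi<\Theta<2\pi$. So $2\pi$ is not a multiple of $\Theta$, and the equator is an isolated fixed point of the return map. That map preserves the small discs bounded by level curves of the Clairaut integral. Its index is therefore $1$, and (G1) holds.

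For \eqref{gauss}, take a distribution on a meridian of $T$ whose angle $V$ equals $-ws$ with probability $1-w$ and $(1-w)s$ with probability $w$. For small $s$, its Fr\'echet mean has angle $0$. Its pre-image is unique, because the objective is strictly convex near that point and all minimizers lie nearby. By reflection symmetry, the pre-image lies on the meridian. For two points of the meridian at angle $t$, the squared RKHS distance is
\[
2-2e^{-(2-2\cos t)/\sigma^2}=\frac2{\sigma^2}\Big\{t^2-\frac1{12}\Big(1+\frac6{\sigma^2}\Big)t^4+O(t^6)\Big\}.
\]
The first-order condition shows that the pre-image has angle $-\frac16(1+6/\sigma^2)\,\E V^3+O(s^5)$. Choose $s$ so that $\E|V|^3=\tau^3$, and let $\tau\to0$. Since $\E V^3/\E|V|^3\to1$ as $w\to0$, inequality \eqref{gauss} follows. \qed

\end{document}
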